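\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\fB}{\mathfrak B}

\begin{document}

\title{\bf Level-set Subdifferential Error Bounds and the Instance-wise Complexity of All First-order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds are known to be necessary for linear convergence of particular algorithms. We show that they are necessary for every deterministic first-order method whose guarantee is independent of the dimension and survives well-conditioned nonlinear reparametrization. This follows from a lower bound that holds for each individual function $F$ with Lipschitz gradient. Suppose that one run of the variable Bregman proximal gradient (VBPG) method on $F$ needs $T$ steps to reach a level set. Then, for every integer $q\geq4$, every such method needs $\Omega(T^{1-1/q})$ queries to reach that level on some reparametrization of $F$ with distortion $O(q^5)$, even if it knows $F$. Distortion $O(\log^5T)$ forces $\Omega(T)$ queries. Conversely, the gradient method on any reparametrization is a VBPG run on $F$. Thus the worst-case behavior of VBPG determines the oracle complexity of $F$ up to reparametrization. Linear convergence is attainable exactly when the level-set subdifferential error bound holds. For level-bounded convex $F$ with best error bound exponent $\gamma$, the complexity exponent is exactly $(\gamma-1)/(\gamma+1)$.
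\end{abstract}

\section{Introduction}

We consider the problem
\[
\mbox{(P)}\qquad \min_{x\in\R^n}\ F(x),
\]
where $F$ has an $L$-Lipschitz gradient and need not be convex. For this problem the variable Bregman proximal gradient (VBPG) method, which goes back to Cohen \cite{Cohen}, reads
\begin{equation}\label{eq:vbpg}
x^{k+1}=\argmin_{x\in\R^n}\Big\{\langle\nabla F(x^k),x-x^k\rangle+\frac1{\epsilon^k}D^k(x^k,x)\Big\}.
\end{equation}
The Bregman distance $D^k$ may change freely with $k$, within fixed bounds on its conditioning.

Without strong convexity, linear convergence of such methods is usually derived from an error bound (EB) \cite{Polyak,LuoTseng,Karimi,DL}. Zhu, Deng, Li and Zhao \cite{ZDLZ} asked which property of the objective itself is responsible for linear convergence of VBPG. They proposed the level-set subdifferential EB, which for (P) is
\[
\dist(x,[F\leq\bar F])\leq c_1\|\nabla F(x)\|\qquad\mbox{for $x$ near $\bar x$ with }F(x)>\bar F=F(\bar x).
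\]
Allowing also a nonsmooth term in the objective, they proved that it is sufficient, and they obtained a converse under semi-convexity. Other converse theorems appear in \cite{Necoara,Zhang,AKZ}.

These converses concern specified iterations. They leave open whether a better algorithm can do without the error bound, and there is evidence that it can. Polyak's step size minimizes $x^4$ at a linear rate. Adaptive steps converge nearly linearly on sufficiently smooth functions with quartic growth \cite{DDJ}. Restarted acceleration halves the complexity exponent on convex functions with H\"olderian growth \cite{Roulet}.

Oracle lower bounds do apply to all algorithms \cite{NY,Carmon}. They are available under the Polyak--{\L}ojasiewicz (PL) inequality \cite{Yue}, its H\"olderian variants \cite{Masiha}, and the restricted secant inequality \cite{Guille}. Each of them constructs a bad function in a prescribed class, and so gives no information on an objective that is given in advance. This leaves the following question: {\it if VBPG is slow on a given $F$, is the cause in the method or in $F$?}

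A method that knows $F$ needs no oracle, so something has to be hidden. We hide only the parametrization. The method knows $F$ and must minimize $F\circ\Phi$, where $\Phi:\R^N\to\R^n$ is an unknown map that has a well-conditioned Jacobian and preserves Lipschitz continuity of the gradient. Similar compositions arise in overparametrized models \cite{Liu} and under hidden convexity \cite{Fatkhullin}. They preserve function values and change gradient norms only by a bounded factor. Our results are the following.
\begin{itemize}
\item[(i)] For every $F$, every initial point and every target level, the oracle complexity of the reparametrizations of $F$ is bounded above and below in terms of the worst-case iteration count $T$ of VBPG on $F$ (Theorem~\ref{thm:main}). The lower bound has order $T^{1-1/q}$ at distortion $O(q^5)$, and order $T$ at polylogarithmic distortion.
\item[(ii)] Some first-order method converges linearly, uniformly over the reparametrizations of $F$, if and only if $F$ satisfies the level-set subdifferential EB (Theorem~\ref{thm:eb}). One absolute bound on the distortion suffices for necessity.
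\item[(iii)] For convex $F$, the exponent of the level-set subdifferential EB determines the complexity exponent exactly, and acceleration cannot improve it (Theorem~\ref{thm:convex}).
\end{itemize}

The proof uses the resisting oracle of \cite{NY} and the notion of a zero chain from \cite{Carmon}. In the usual chains, the ratio of the largest to the smallest gradient norm grows polynomially with the length, so they cannot serve as well-conditioned coordinates. Our main tool is a zero chain of any length for which this ratio stays bounded. Two earlier lines of work are related in spirit: function-specific lower bounds for stochastic convex problems \cite{Local}, and geometric obstructions to acceleration on negatively curved manifolds \cite{CB}.

The lower bounds cover all deterministic methods, and all methods, randomized or not, that stay in the span of the observed gradients. As usual, the dimension $N$ grows with the number of queries. We do not treat general randomized methods or a nonsmooth term, and we do not know whether the loss $1/q$ is necessary at fixed distortion.

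Section~\ref{sec:pre} defines reparametrizations and the two complexities. Section~\ref{sec:chain} constructs the zero chain, and Section~\ref{sec:main} proves the comparison theorem. Section~\ref{sec:eb} gives necessary and sufficient conditions for linear convergence. Section~\ref{sec:app} contains applications.

\section{Notations and preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for Euclidean and operator norms, $u_+$ for the componentwise positive part, $|I|$ for the length of an interval, and $\Phi'$ for a Jacobian. For a map $H$, put
\[
\lip H(z)=\limsup_{z',z''\to z,\ z'\neq z''}\frac{\|H(z')-H(z'')\|}{\|z'-z''\|}.
\]
This quantity obeys the usual sum, product and chain estimates. If $\lip H\leq\lambda$ on a segment, then $H$ is $\lambda$-Lipschitz on that segment. A map is $C^{1,1}$ if it has a locally Lipschitz derivative. As in \cite{ZDLZ}, given $\bar x$ and $\bar F=F(\bar x)$, we let
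\[
\fB(\bar x;\eta,\nu)=\{x:\ \|x-\bar x\|<\eta,\ \bar F<F(x)<\bar F+\nu\}.
\]
The next two assumptions are in force throughout.

\begin{assumption}\label{as:F}
$F:\R^n\to\R$ is differentiable and $\nabla F$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}\label{as:K}
$D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$, where $K^k$ is $m$-strongly convex and has an $M$-Lipschitz gradient. Moreover $0<\underline\epsilon\leq\epsilon^k\leq\overline\epsilon<m/L$.
\end{assumption}

We call $\cP=(m,M,\underline\epsilon,\overline\epsilon)$ the parameters of the method and set
\[
\kappa=\kappa(\cP)=\max\Big\{\frac{L}{m/\overline\epsilon-L},\ 1+\frac{M}{L\underline\epsilon}\Big\}.
\]
The gradient method with step $1/(2L)$ has parameters $\cP_0=(1,1,\frac1{2L},\frac1{2L})$, and $\kappa(\cP_0)=3$.

\begin{proposition}[Descent along a VBPG step]\label{prop:step}
Let $d^k=x^{k+1}-x^k$. For every $x$ on the segment $[x^k,x^{k+1}]$,
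\begin{equation}\label{eq:star}
\langle\nabla F(x),d^k\rangle\leq-\frac L\kappa\|d^k\|^2,\qquad \|\nabla F(x)\|\leq\kappa L\|d^k\|.
\end{equation}
Consequently,
\begin{equation}\label{eq:dec}
F(x^k)-F(x^{k+1})\geq\frac L\kappa\|d^k\|^2\geq\frac{\|\nabla F(x^k)\|^2}{\kappa^3L}.
\end{equation}
If $\nabla F(x^0)\neq0$, then all $d^k$ and all $\nabla F(x^k)$ are nonzero.
\end{proposition}

\begin{proof}
Optimality in \eqref{eq:vbpg} gives $\epsilon^k\nabla F(x^k)=\nabla K^k(x^k)-\nabla K^k(x^{k+1})$. Hence
\[
\langle\nabla F(x^k),d^k\rangle\leq-(m/\overline\epsilon)\|d^k\|^2,\qquad \|\nabla F(x^k)\|\leq(M/\underline\epsilon)\|d^k\|.
\]
Since $\|\nabla F(x)-\nabla F(x^k)\|\leq L\|d^k\|$, we obtain \eqref{eq:star}. Integration gives \eqref{eq:dec}. By \eqref{eq:star}, $\nabla F(x^k)\neq0$ implies $d^k\neq0$, which implies $\nabla F(x^{k+1})\neq0$.
\end{proof}

\subsection{Reparametrizations}

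\begin{definition}[Reparametrization]\label{def:rep}
Let $\Lambda\geq1$. A $\Lambda$-Lipschitz map $\Phi:\R^N\to\R^n$ is a $\Lambda$-reparametrization of $F$ if, on the open set $\Omega=\{z:\nabla F(\Phi(z))\neq0\}$, it is $C^{1,1}$ and satisfies
\begin{equation}\label{eq:rep}
\Phi'(z)\Phi'(z)^\top\succeq\Lambda^{-2}I,\qquad \|\nabla F(\Phi(z))\|\,\lip\Phi'(z)\leq\Lambda L.
\end{equation}
We call $\Lambda$ the distortion and write $G=F\circ\Phi$.
\end{definition}

Thus the singular values of $\Phi'$ lie in $[1/\Lambda,\Lambda]$. The second condition in \eqref{eq:rep} bounds the contribution of the curvature of $\Phi$ to the Hessian of $G$.

\begin{proposition}[Reparametrization turns the gradient method into VBPG]\label{prop:rep}
Let $\Phi$ be a $\Lambda$-reparametrization of $F$.
\begin{itemize}
\item[\rm(i)] $G$ has a $2\Lambda^2L$-Lipschitz gradient on $\R^N$, and
\[
\Lambda^{-1}\|\nabla F(\Phi(z))\|\leq\|\nabla G(z)\|\leq\Lambda\|\nabla F(\Phi(z))\|.
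\]
\item[\rm(ii)] Let $\epsilon=1/(4\Lambda^6L)$ and $z^{k+1}=z^k-\epsilon\nabla G(z^k)$. Then $x^k=\Phi(z^k)$ is a VBPG sequence for $F$ with parameters $\cP_\Lambda=(1/(3\Lambda^6),\,6\Lambda^8,\,\epsilon,\,\epsilon)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i): If $z\notin\Omega$, then $|G(z')-G(z)|\leq\frac12L\Lambda^2\|z'-z\|^2$, so $\nabla G(z)=0$. On $\Omega$ we have $\nabla G=\Phi'^\top\nabla F(\Phi)$. This gives the displayed bounds, and $\lip\nabla G\leq\Lambda^2L+\Lambda L$ on $\Omega$. The Lipschitz estimate follows for segments inside $\Omega$. If a segment contains a point $z^*\notin\Omega$, use $\|\nabla G(z)\|\leq\Lambda^2L\|z-z^*\|$ at both endpoints.

(ii): Put $w=\nabla F(x^k)$ and $u=(x^k-x^{k+1})/\epsilon$. The case $w=0$ is trivial. Otherwise $\|z^{k+1}-z^k\|\leq\epsilon\Lambda\|w\|$. On $[z^k,z^{k+1}]$ we therefore have $\|\nabla F(\Phi)\|\geq\|w\|/2$ and $\lip\Phi'\leq2\Lambda L/\|w\|$. Taylor's formula gives
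\[
\|u-\Phi'(z^k)\Phi'(z^k)^\top w\|\leq\epsilon\Lambda^3L\|w\|\leq\frac{\|w\|}{2\Lambda^2}.
\]
Thus $\langle u,w\rangle\geq\|w\|^2/(2\Lambda^2)$. Also $\|u\|\leq\Lambda^2\|w\|$, because $\Phi$ is $\Lambda$-Lipschitz. The positive semidefinite matrix
\[
H=I-\frac{ww^\top}{\|w\|^2}+\frac{uu^\top}{\langle u,w\rangle}
\]
satisfies $Hw=u$, $\|H\|\leq3\Lambda^6$ and $\det H=\langle u,w\rangle/\|w\|^2$. At most two of its eigenvalues differ from $1$, so all of them are at least $1/(6\Lambda^8)$. With $K^k(x)=\frac12\langle x,H^{-1}x\rangle$ and $\epsilon^k=\epsilon$, the solution of \eqref{eq:vbpg} is $x^k-\epsilon Hw=x^{k+1}$.
\end{proof}

\subsection{Two measures of complexity}

A {\it first-order method} is a deterministic rule which, in each dimension $N$, starts at $z^0=0$ and chooses $z^{k+1}\in\R^N$ as an arbitrary function of the pairs $(G(z^j),\nabla G(z^j))$, $j\leq k$. Its output counts as a query.

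\begin{definition}[VBPG complexity and oracle complexity]
Let $x\in\R^n$ and $\ell\in\R$.
\begin{itemize}
\item[\rm(i)] $\cT(x,\ell;\cP)$ is the least $k$ such that every VBPG sequence with parameters $\cP$ and $x^0=x$ satisfies $F(x^k)\leq\ell$.
\item[\rm(ii)] $\cQ(x,\ell;\Lambda)$ is the least $k$ such that some first-order method achieves $\min_{j\leq k}G(z^j)\leq\ell$ for every $\Lambda$-reparametrization with $\Phi(0)=x$, in every dimension.
\end{itemize}
Either quantity is $\infty$ if there is no such $k$.
\end{definition}

The method in (ii) may depend on $F$, $x$, $\ell$ and $\Lambda$ in any way.

\section{Zero chains with well-conditioned gradients}\label{sec:chain}

A zero chain makes a method follow a path of mutually orthogonal links, discovering one link per query. A path of $N$ unit links has length $N$ and chord $\sqrt N$. A function that grows at unit rate along it must therefore have Lipschitz constant at least $\sqrt N$. To avoid this, we choose unequal links so that every part of the path has a link of comparable length. The first lemma shows that little is lost in the number of links.

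\begin{lemma}[Porous partition]\label{lem:part}
Let $v$ be a positive $1$-Lipschitz function on $[0,S]$ with $W=\int_0^Sds/v(s)>1$, and let $q\geq4$ be an integer. There are points $0=s_0<\dots<s_N=S$ such that
\begin{itemize}
\item[\rm(i)] $N\geq W^{1-1/q}$;
\item[\rm(ii)] $s_{i+1}-s_i\geq v(s_i)/(2q)$ for $0\leq i<N$;
\item[\rm(iii)] every bounded interval $J\subset\R$ has an open subinterval of length $|J|/(6q^2)$ that contains no $s_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $W(I)=\int_Ids/v(s)$ the weight of $I$. Start with $[0,S]$. Whenever an unfrozen interval has weight greater than $1$, split it into $q$ equal children and freeze one child of least weight. The process stops because $v$ is bounded away from zero. Let the $s_i$ be the endpoints of the final pieces.

(i): Let $\alpha=\log(q-1)/\log q$. For $q\geq4$ we have $1-\alpha\leq1/((q-1)\log q)\leq1/q$. We claim that
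\begin{equation}\label{eq:conc}
w_2^\alpha+\dots+w_q^\alpha\geq(w_1+\dots+w_q)^\alpha\qquad\mbox{if }0\leq w_1\leq\min_{i\geq2}w_i.
\end{equation}
Normalize the total to $1$. For fixed $w_1$, the left side is a concave function on a simplex. It is therefore at least its value at a vertex, which is $(q-2)w_1^\alpha+(1-(q-1)w_1)^\alpha$. This is concave in $w_1\in[0,1/q]$ and equals $1$ at both endpoints, so \eqref{eq:conc} holds.

By induction from the final pieces upward, each unfrozen interval $I$ of the construction contains at least $W(I)^\alpha$ pieces. Indeed, this is clear when $W(I)\leq1$, and \eqref{eq:conc} gives the inductive step.

(ii): If $I$ is split, then $\min_Iv<|I|$, so $\max_Iv<2|I|$. Its children have length $|I|/q\geq\max_Iv/(2q)$.

(iii): If $|J\cap[0,S]|\leq|J|/3$, then a component of $J\setminus[0,S]$ has length at least $|J|/3$. Otherwise $J$ contains a $q$-adic subinterval $I$ of $[0,S]$ with $|I|\geq|J|/(6q)$. Either $I$ lies in a single piece, or $I$ was split and its frozen child is a piece.
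\end{proof}

Number the coordinates of $\R^{N+2}$ from $0$ to $N+1$, and let $V_t=\mathrm{span}\{e_0,\dots,e_t\}$.

\begin{proposition}[A well-conditioned zero chain]\label{prop:chain}
Let $N\geq1$, $0=s_0<\dots<s_N$ and $p\geq1$. Suppose that every bounded interval $J$ has an open subinterval of length $|J|/p$ containing no $s_i$. Let $r:\R\to(0,\infty)$ be $1$-Lipschitz, with $r(s_i)\leq s_{i+1}-s_i$ for $0\leq i<N$. Then there is a $C^{1,1}$ function $\psi:\R^{N+2}\to\R$ such that
\begin{itemize}
\item[\rm(i)] $1/200\leq\|\nabla\psi(z)\|\leq128p$ for all $z$;
\item[\rm(ii)] $\lip\nabla\psi(z)\leq Cp^2/r(\psi(z))$ for all $z$, where $C$ is an absolute constant;
\item[\rm(iii)] if $0\leq t\leq N$ and $z\in V_t$, then $\psi(z)\leq s_t$ and $\nabla\psi(z)\in V_{t+1}$;
\item[\rm(iv)] $\psi$ vanishes at some point of $V_1$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1: definition of $\psi$.} Let $I_0=(-\infty,0]$, $I_i=[s_{i-1},s_i]$ for $1\leq i\leq N$, and $I_{N+1}=[s_N,\infty)$. Define a path $\pi:\R\to\R^{N+2}$ and the remaining lengths $l_i$ by
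\[
\pi_i(s)=\int_0^s\mathbf 1_{I_i}(u)\,du,\qquad l_i(s)=\pi_i(+\infty)-\pi_i(s)\in[0,\infty].
\]
The path is nondecreasing in each coordinate, and by hypothesis
\begin{equation}\label{eq:chord}
|s-s'|/p\leq\|\pi(s)-\pi(s')\|\leq|s-s'|.
\end{equation}
Let $\varphi(u,l)=u_+^2-2(u-l/2)_+^2+(u-l)_+^2$, with $\varphi(u,\infty)=u_+^2$. The derivative $\partial_u\varphi$ is $2$-Lipschitz in $u$. With $\mu=\min\{u_+,l\}$ one has
\begin{equation}\label{eq:phi}
\mu^2/2\leq\varphi(u,l)\leq\mu^2,\qquad0\leq\partial_u\varphi(u,l)\leq2\mu.
\end{equation}
We measure how far $z$ is ahead of and behind the position $s$ by
\[
A_s(z)=\sum_i\varphi\big(z_i-\pi_i(s),l_i(s)\big),\qquad B_s(z)=\big\|\big(\pi(s+r(s))-z\big)_+\big\|^2,
\]
and we set
\begin{equation}\label{eq:psi}
\Theta_s(z)=\frac{A_s(z)}{A_s(z)+B_s(z)},\qquad\psi(z)=\int_\R\big(\Theta_s(z)-\mathbf 1_{\{s<0\}}\big)\,ds.
\end{equation}
The next two steps show in particular that these expressions are well defined.

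{\it Step 2: the balance point.} Fix $z$, let $\bar z_i=\min\{z_i,\pi_i(+\infty)\}$, and put
\[
a(s)=\|(\bar z-\pi(s))_+\|,\qquad b(s)=\sqrt{B_s(z)}.
\]
By \eqref{eq:phi}, $a^2/2\leq A_s\leq a^2$ and $\|\nabla A_s\|\leq2a$. Also $\|\nabla B_s\|=2b$, and $\nabla A_s\geq0\geq\nabla B_s$ componentwise.

The function $a$ is nonincreasing and $1$-Lipschitz, and it tends to $\infty$ as $s\to-\infty$. Since $s+r(s)$ is nondecreasing, $b$ is nondecreasing and $2$-Lipschitz, and it tends to $\infty$ as $s\to+\infty$. Hence there is $\sigma$ with $a(\sigma)=b(\sigma)=:R$.

For $s\leq s'$ we have, componentwise,
\[
0\leq\pi(s'+r(s'))-\pi(s)\leq(\bar z-\pi(s))_++\big(\pi(s'+r(s'))-z\big)_+.
\]
Together with \eqref{eq:chord}, this gives $a(s)+b(s')\geq(s'-s+r(s'))/p$. Taking $s=s'=\sigma$ yields
\begin{equation}\label{eq:R}
0<r(\sigma)\leq2pR.
\end{equation}
For $s\geq\sigma$ we get $2b(s)\geq a(\sigma)+b(s)\geq(s-\sigma)/p$, and symmetrically for $s\leq\sigma$. With $w(s)=\max\{R,|s-\sigma|/(2p)\}$, it follows that
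\begin{equation}\label{eq:ab}
a\leq R,\ \ b\geq w\quad\mbox{on }[\sigma,\infty);\qquad b\leq R,\ \ a\geq w\quad\mbox{on }(-\infty,\sigma].
\end{equation}
Note that $\int_\R w^{-2}\,ds=8p/R$.

{\it Step 3: upper estimates.} We have $A_s+B_s\geq\frac12\max\{a,b\}^2>0$ and
\begin{equation}\label{eq:grad}
\nabla\Theta_s=\frac{B_s\nabla A_s-A_s\nabla B_s}{(A_s+B_s)^2}\geq0.
\end{equation}
The gradients of $A_s$ and $B_s$ are $2$-Lipschitz. Thus \eqref{eq:ab} gives
\[
|\Theta_s-\mathbf 1_{\{s<\sigma\}}|\leq\frac{2R^2}{w(s)^2},\qquad\|\nabla\Theta_s\|\leq\frac{16R}{w(s)^2},\qquad\lip\nabla\Theta_s\leq\frac{C'}{w(s)^2},
\]
with $C'$ absolute. Both $a$ and $b$ are $1$-Lipschitz in $z$. The same bounds therefore hold, up to absolute factors, on the ball of radius $R/2$ about $z$. So we may differentiate under the integral, $\psi$ is $C^{1,1}$, and
\[
|\psi(z)-\sigma|\leq16pR,\qquad\|\nabla\psi(z)\|\leq128p,\qquad\lip\nabla\psi(z)\leq C''p/R.
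\]
By \eqref{eq:R}, $r(\psi(z))\leq r(\sigma)+16pR\leq18pR$. This proves (ii) and the upper bound in (i).

{\it Step 4: the lower estimate.} Let $e=(\pi(\sigma+r(\sigma))-z)_+/R$, a nonnegative unit vector. For $s\in[\sigma,\sigma+R/2]$ we have $R/2\leq a\leq R$, $b\leq2R$, and $-\nabla B_s\geq2Re$. Hence \eqref{eq:grad} gives
\[
\langle\nabla\Theta_s,e\rangle\geq\frac{(R^2/8)\,2R}{(5R^2)^2}=\frac1{100R}.
\]
For all other $s$ this inner product is nonnegative. Therefore $\langle\nabla\psi(z),e\rangle\geq1/200$.

{\it Step 5: the chain property.} Let $z\in V_t$. If $s\geq s_t$, then $l_i(s)=0$ for $i\leq t$, and $z_i=0\leq\pi_i(s)$ for $i>t$. So $a(s)=0$, and both $\Theta_s(z)$ and $\nabla\Theta_s(z)$ vanish. In particular $\psi(z)\leq s_t$.

If $s<s_t$ and $t+2\leq i\leq N+1$, then $s+r(s)\leq s_t+r(s_t)\leq s_{t+1}$. Hence $\pi_i(s)=\pi_i(s+r(s))=0=z_i$, and $\partial_iA_s(z)=\partial_iB_s(z)=0$. This proves (iii).

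Finally, $\psi(0)\leq0$ by (iii). At $z=\pi(s_1)\in V_1$ we have $B_s(z)=0$ for all $s\leq0$, so $\psi(z)\geq0$. Continuity gives (iv).
\end{proof}

\section{Comparison of VBPG with all first-order methods}\label{sec:main}

We now use $\psi$ as the position along a VBPG trajectory. Additional variables make the resulting map a submersion, and they are arranged so that no observed gradient reveals them. In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

\begin{lemma}[A smooth curve along a VBPG run]\label{lem:curve}
Let $L=1$, and let $x^0,\dots,x^T$ be VBPG iterates with $T\geq1$ and $\nabla F(x^0)\neq0$. There are a $1$-Lipschitz curve $c:\R\to\R^n$ and numbers $s^-\in[-\infty,0)$, $S>0$ and $\delta>0$ with the following properties, where $h=F\circ c$ and $v=\|\nabla F\circ c\|$.
\begin{itemize}
\item[\rm(i)] $c(0)=x^0$, $c(S)=x^T$, $\delta\asymp v(S)$, and $\int_0^Sds/v\geq2T/(3\kappa)$.
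\item[\rm(ii)] On $(-\infty,s^-]$ the curve is constant and $v=0$. It is $C^{1,1}$ on $(s^-,\infty)$ and affine on $[S,\infty)$.
\item[\rm(iii)] On $(s^-,S+\delta]$ one has $v>0$, $-h'\asymp v$, and $\lip c'\lesssim1/v$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u^k=d^k/\|d^k\|$, $v_k=\|\nabla F(x^k)\|$ and $\delta_k=v_k/(2\kappa^2)$. By \eqref{eq:star}, $\delta_k$ is at most half the length of each step adjacent to $x^k$. If $u$ is the direction of such a step, then $\langle\nabla F(x^k),u\rangle\leq-v_k/\kappa^2$. Therefore
\begin{equation}\label{eq:ball}
\langle\nabla F(x),u\rangle\leq-\frac{v_k}{2\kappa^2},\qquad\frac{v_k}2\leq\|\nabla F(x)\|\leq\frac{3v_k}2\qquad\mbox{if }\|x-x^k\|\leq\delta_k.
\end{equation}

Parametrize the polygon through the iterates by arclength on $[0,S]$, and let $t_k$ be the parameter of $x^k$. Continue the last segment as a ray, and put $\delta=\delta_T$. For $0<k<T$, replace the velocity on $[t_k-\delta_k,t_k+\delta_k]$ by the linear interpolation from $u^{k-1}$ to $u^k$. The new arc has the same endpoints and stays within $\delta_k$ of $x^k$.

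For $s\leq0$, solve backward from $c(0)=x^0$ the equation
\[
c'=\lambda(s)u^0-(1-\lambda(s))\frac{\nabla F(c)}{\|\nabla F(c)\|},\qquad\lambda(s)=(1+s/\delta_0)_+,
\]
on its maximal interval $(s^-,0]$ in $\{\nabla F\neq0\}$. If $s^-$ is finite, then $c$ tends to a critical point as $s\downarrow s^-$. In that case we extend $c$ by this constant.

Now (ii) is clear. Property (iii) follows from \eqref{eq:star} on the straight parts of $[0,S]$, from \eqref{eq:ball} near the vertices, and from the differential equation for $s\leq-\delta_0$. Finally, $v\leq\frac32\kappa\|d^k\|$ on $[t_k,t_{k+1}]$, which gives (i).
\end{proof}

Away from the curve the gradient of $F$ may be large, so the fine structure of $\psi$ must be smoothed out there. We use the regularization of Lasry and Lions \cite{LL} in the following form: {\it if $\psi$ is $\lambda$-Lipschitz on a Euclidean space and $\tau>0$, then there is a differentiable $\lambda$-Lipschitz function $\psi_\tau$ such that $|\psi_\tau-\psi|\leq\tau$ and $\nabla\psi_\tau$ is $(C\lambda^2/\tau)$-Lipschitz, with $C$ absolute.} We patch the scales together as in Whitney's extension theorem \cite[Chapter VI]{Stein}.

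\begin{lemma}[Smoothing at a variable scale]\label{lem:smooth}
Let $c:\R\to\R^n$ be $1$-Lipschitz, let $\psi$ be $\lambda$-Lipschitz with $\lambda\geq1$, and let $\Gamma=c\circ\psi$. There is a $C^{1,1}$ map $\widetilde\Gamma(z,y)$, defined for $y\in\R^n\setminus\{0\}$, such that
\[
\|\widetilde\Gamma(z,y)-\Gamma(z)\|\leq\frac{\|y\|}{20},\qquad\|\partial_y\widetilde\Gamma\|\leq\frac1{20},\qquad\|\widetilde\Gamma'\|\lesssim\lambda,\qquad\lip\widetilde\Gamma'\lesssim\frac{\lambda^2}{\|y\|}.
\]
\end{lemma}

\begin{proof}
Convolution in the single variable of $c$ gives $1$-Lipschitz curves $c_\tau$ with $\|c_\tau-c\|\leq\tau$ and $\|c_\tau''\|\lesssim1/\tau$. The map $\Gamma_\tau=c_\tau\circ\psi_\tau$ satisfies $\|\Gamma_\tau-\Gamma\|\leq2\tau$, $\|\Gamma_\tau'\|\leq\lambda$ and $\lip\Gamma_\tau'\lesssim\lambda^2/\tau$.

Take a smooth partition of unity $\zeta_j(y)=\zeta(2^{-j}\|y\|)$, $j\in\mathbb Z$, with $\zeta$ supported in $[1/2,2]$. For $\tau_0\in(0,1)$ put
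\[
\widetilde\Gamma(z,y)=\sum_j\zeta_j(y)\,\Gamma_{\tau_02^j}(z).
\]
The derivatives of the $\zeta_j$ sum to zero, so we may subtract $\Gamma(z)$ from each term when differentiating in $y$ alone. Thus $\|\widetilde\Gamma-\Gamma\|\lesssim\tau_0\|y\|$, $\|\partial_y\widetilde\Gamma\|\lesssim\tau_0$ and $\|\partial_y^2\widetilde\Gamma\|\lesssim\tau_0/\|y\|$. Also $\|\partial_z\widetilde\Gamma\|\leq\lambda$, the mixed derivative is $O(\lambda/\|y\|)$, and $\partial_z\widetilde\Gamma$ is $O(\lambda^2/(\tau_0\|y\|))$-Lipschitz in $z$. A small absolute constant $\tau_0$ gives the claim.
\end{proof}

\begin{proposition}[Every VBPG run can be forced]\label{prop:lift}
Let $x^0,\dots,x^T$ be VBPG iterates with $\nabla F(x^0)\neq0$ and $2T>3\kappa$, and let $q\geq4$ be an integer. There are an integer $N\geq(2T/(3\kappa))^{1-1/q}$ and a $C_\kappa q^5$-reparametrization $\Phi:\R^{N+2}\times\R^n\to\R^n$ with $\Phi(0)=x^0$ such that
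\begin{equation}\label{eq:flag}
G(z,0)\geq F(x^T),\qquad\nabla G(z,0)\in V_{t+1}\times\{0\}\qquad\forall z\in V_t,\ 1\leq t\leq N.
\end{equation}
The constant $C_\kappa$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
Dividing $F$ by $L$ and multiplying the step sizes by $L$ changes neither the iterates, nor $\kappa$, nor Definition~\ref{def:rep}. So let $L=1$, and take $c,h,v,s^-,S,\delta$ from Lemma~\ref{lem:curve}.

{\it Step 1: the local scale and the chain.} Let $\bar v(s)=v(s)$ for $s\leq S$, and $\bar v(s)=v(S)+s-S$ for $s\geq S$. This function is $1$-Lipschitz and dominates $v$, and $\bar v\asymp v$ on $(-\infty,S+\delta]$. Define $\rho(s)=0$ for $s\leq s^-$ and
\[
\rho(s)=\Big(\int_\R\frac{du}{\bar v(u)^2+(s-u)^2}\Big)^{-1}\qquad\mbox{for }s>s^-.
\]
The denominator is comparable to $\bar v(s)^2+(s-u)^2$. Hence $\rho\asymp\bar v$, and $\rho$ is continuous. Differentiation under the integral gives $|\rho'|\lesssim1$ and $|\rho''|\lesssim1/\rho$ on $(s^-,\infty)$. On this interval we also have $\lip c'\lesssim1/\rho$.

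Apply Lemma~\ref{lem:part} to $v$ on $[0,S]$; this gives the required $N$. Then apply Proposition~\ref{prop:chain} with $p=6q^2$ and
\[
r(s)=\frac{\bar v(s)}{2q}\quad(s\geq0),\qquad r(s)=\frac{v(0)-s}{2q}\quad(s\leq0).
\]
Since $r\geq\bar v/(2q)$ everywhere, the resulting function satisfies
\begin{equation}\label{eq:psiq}
1\lesssim\|\nabla\psi\|\lesssim q^2,\qquad\rho(\psi)\,\lip\nabla\psi\lesssim q^5.
\end{equation}

{\it Step 2: a correction that hides $y$.} The map $(z,y)\mapsto c(\psi(z))+y$ would reveal $y$ through the gradient. We compensate by moving along the curve.

For $s\in(s^-,S+\delta/2]$, let $J_s=[s-a_1\rho(s),s+a_1\rho(s)]$. If $a_1=a_1(\kappa)$ is small, then $J_s\subset(s^-,S+\delta)$. Indeed, $\bar v(s)\leq s-s^-$ and $\bar v(s)\lesssim S+\delta-s$. After decreasing $a_1$, Lemma~\ref{lem:curve} gives
\[
\rho\asymp\rho(s),\qquad-h'\asymp\rho(s),\qquad\lip h'\lesssim1\qquad\mbox{on }J_s.
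\]
For $\|y\|\leq\rho(s)$, the function $(s,y)\mapsto F(c(s)+y)$ has a gradient of norm $O(\rho(s))$, and the local Lipschitz constant of this gradient is $O(1)$. So if $\|y\|\leq a_2\rho(s)$, with $a_2=a_2(\kappa)\leq1$ small, there is a unique $\xi=\xi(s,y)$ such that $s+\xi\in J_s$ and
\begin{equation}\label{eq:xi}
h(s+\xi)=F(c(s)+y).
\end{equation}
On $h(J_s)$, the inverse of $h$ has derivative $O(1/\rho)$, with local Lipschitz constant $O(1/\rho^3)$. The chain rule gives $\|\nabla\xi\|\lesssim1$ and $\lip\nabla\xi\lesssim1/\rho$. Since $\xi(s,0)=0$ identically, it follows that
\begin{equation}\label{eq:xis}
|\xi|\lesssim\|y\|,\qquad|\partial_s\xi|\lesssim\|y\|/\rho(s).
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\leq2$. For $0<a_3\leq a_2/3$ define
\[
\theta(s,y)=s-\chi\Big(\frac{6(s-S)}\delta\Big)\,\chi\Big(\frac{\|y\|}{a_3\rho(s)}\Big)\,\xi(s,y).
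\]
Here $\theta=s$ if a cutoff vanishes or if $s\leq s^-$. The $s$-derivatives of both cutoffs are $O(1/\rho)$, uniformly in $a_3$. By \eqref{eq:xis}, $\partial_s\theta=1+O(a_3)$. We fix $a_3=a_3(\kappa)$ so small that, for $s>s^-$,
\begin{equation}\label{eq:theta}
\partial_s\theta\geq\tfrac12,\qquad\|\nabla\theta\|\lesssim1,\qquad\lip\nabla\theta\lesssim1/\rho(s),\qquad\rho(\theta)\asymp\rho(s).
\end{equation}

{\it Step 3: the map $\Phi$.} Let $\Gamma=c\circ\psi$, and take $\widetilde\Gamma$ from Lemma~\ref{lem:smooth} with $\lambda\asymp q^2$. From now on $\rho$ stands for $\rho(\psi(z))$. Set
\[
\Phi(z,y)=y+c\big(\theta(\psi(z),y)\big)+\Big(1-\chi\Big(\frac{\|y\|}\rho\Big)\Big)\big(\widetilde\Gamma(z,y)-\Gamma(z)\big).
\]
This is read as $\Gamma(z)$ if $y=0$, and as $y+\widetilde\Gamma(z,y)$ if $y\neq0$ and $\rho=0$. In all cases
\begin{equation}\label{eq:close}
\|\Phi(z,y)-\Gamma(z)\|\lesssim\|y\|,\qquad\mbox{and hence}\qquad\|\nabla F(\Phi(z,y))\|\lesssim\rho+\|y\|.
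\end{equation}
Let $Z=\{(z,0):\psi(z)\leq s^-\}$. We claim that $\Phi$ is $C^{1,1}$ off $Z$, with
\begin{equation}\label{eq:upper}
\|\Phi'\|\lesssim q^2,\qquad\lip\Phi'\lesssim\frac{q^5}{\rho+\|y\|}.
\end{equation}
The open sets $\{\|y\|>2\rho\}$ and $\{\|y\|<3\rho\}$ cover the complement of $Z$. On the first, $\Phi=y+\widetilde\Gamma$, and Lemma~\ref{lem:smooth} applies. On the second, \eqref{eq:psiq}, \eqref{eq:theta} and Lemma~\ref{lem:smooth} give the following bounds.
\begin{itemize}
\item The maps $c(\theta(\psi,y))$ and $\Gamma$ have derivatives $O(q^2)$, with local Lipschitz constants $O(q^5/\rho)$.
\item The cutoff $\chi(\|y\|/\rho)$ has derivative $O(q^2/\rho)$, with local Lipschitz constant $O(q^5/\rho^2)$.
\item The last term of $\Phi$ is supported in $\{\|y\|\geq\rho\}$. There $\widetilde\Gamma-\Gamma$ has size $O(\rho)$ and derivative $O(q^2)$, with local Lipschitz constant $O(q^5/\rho)$.
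\end{itemize}
The product rule gives \eqref{eq:upper}.

Next we bound the singular values from below, off $Z$. If $\|y\|\geq\rho$, then $\theta=\psi$ near the point, and Lemma~\ref{lem:smooth} gives $\|\partial_y\Phi-I\|\leq\frac1{20}+\frac4{20}=\frac14$. If $\|y\|<\rho$, let $u$ be a unit vector and put $\omega=\langle u,c'(\theta)\rangle$. Then
\[
\Phi'^\top u=\big(\omega\,\partial_s\theta\,\nabla\psi,\ \ u+\omega\nabla_y\theta\big).
\]
If $|\omega|\,\|\nabla_y\theta\|\leq1/2$, the second component has norm at least $1/2$. Otherwise $|\omega|\gtrsim1$, and the first component has norm $\gtrsim1$ by \eqref{eq:psiq} and \eqref{eq:theta}.

By \eqref{eq:close}, $\Phi$ is continuous everywhere and $\nabla F\circ\Phi$ vanishes on $Z$. Since $Z$ lies in a proper subspace, \eqref{eq:upper} shows that $\Phi$ is $O(q^2)$-Lipschitz. Combining \eqref{eq:close}, \eqref{eq:upper} and the lower bound on the singular values, we see that $\Phi$ is a $C_\kappa q^5$-reparametrization.

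{\it Step 4: the chain property.} Let $z\in V_t$ with $t\leq N$, and put $s=\psi(z)$. Then $s\leq S$. Since $h$ is nonincreasing on $(-\infty,S]$, we have $G(z,0)=h(s)\geq F(x^T)$.

If $s\leq s^-$, then $\nabla G(z,0)=0$ by Proposition~\ref{prop:rep}(i). Otherwise \eqref{eq:xi} gives $h'(s)\nabla_y\xi(s,0)=\nabla F(c(s))$. Therefore
\[
\nabla_yG(z,0)=\nabla F(c(s))-h'(s)\nabla_y\xi(s,0)=0,\qquad\nabla_zG(z,0)=h'(s)\nabla\psi(z)\in V_{t+1}.
\]
Finally, move the origin to a zero of $\psi$ in $V_1$. This preserves $V_t$ for $t\geq1$ and gives $\Phi(0)=c(0)=x^0$.
\end{proof}

\begin{remark}
The exceptional set $Z$ is empty unless the ascending part of $c$ ends at a critical point. In any case $G>G(0)$ on $Z$. So the map constructed above is a $C^{1,1}$ submersion near the whole initial level set, including at critical points of $G$.
\end{remark}

We can now prove the comparison theorem.

\begin{theorem}[VBPG determines the oracle complexity]\label{thm:main}
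For every $F$ satisfying Assumption~\ref{as:F}, every $x\in\R^n$ and every $\ell\in\R$, the following hold.
\begin{itemize}
\item[\rm(i)] For all $\Lambda\geq1$, $\ \cQ(x,\ell;\Lambda)\leq\cT(x,\ell;\cP_\Lambda)$.
\item[\rm(ii)] For all parameters $\cP$, with $\kappa=\kappa(\cP)$, and all integers $q\geq4$,
\[
\cQ(x,\ell;C_\kappa q^5)\geq\Big(\frac{\cT(x,\ell;\cP)}{3\kappa}\Big)^{1-1/q}.
\]
In particular, if $2\leq T=\cT(x,\ell;\cP)<\infty$, then a distortion of order $\log^5T$ forces $T/(9\kappa)$ queries.
\end{itemize}
The constant $C_\kappa$ does not depend on $F$, $n$, $x$ or $\ell$.
\end{theorem}

\begin{proof}
(i): Apply Proposition~\ref{prop:rep}(ii).

(ii): We may assume $F(x)>\ell$, so that $\cQ\geq1$. Suppose first that $\nabla F(x)=0$. Answer each query with $(F(x),0)$. In a sufficiently large dimension, these answers are those of $\Phi(z)=x+U^\top z$, where $U$ has $n$ orthonormal columns orthogonal to all the queries. Hence $\cQ=\infty$.

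Now let $\nabla F(x)\neq0$. It suffices to prove $\cQ\geq(T/(3\kappa))^{1-1/q}$ for each integer $T$ with $3\kappa<T\leq\cT(x,\ell;\cP)$. Some VBPG run from $x$ has $F(x^{T-1})>\ell$. Apply Proposition~\ref{prop:lift} to its first $T-1\geq T/2$ steps. We obtain $N\geq(T/(3\kappa))^{1-1/q}$ and a map $\Phi$.

If $U$ has $N+2+n$ orthonormal columns, then $\Phi\circ U^\top$ is a reparametrization with the same distortion. Given a method, work in dimension $2N+2+n$ and choose $U$ by the resisting oracle \cite{NY,Carmon}, as follows. Choose the columns $u_0,u_1$ first. After the query $z^j$, $0\leq j\leq N-1$, choose $u_{j+2}$ orthogonal to the earlier columns and to $z^0,\dots,z^j$. At the end, choose the $n$ columns for $y$ orthogonal to all other columns and to all $N$ queries.

Then $U^\top z^j\in V_{j+1}\times\{0\}$. By \eqref{eq:flag}, the value and the gradient of $G\circ U^\top$ at $z^j$ depend only on $u_0,\dots,u_{j+2}$, so the procedure is consistent. All these values are at least $F(x^{T-1})>\ell$. Hence $\cQ\geq N$.

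For the last statement, take $q=\max\{4,\lceil\log T\rceil\}$, so that $T^{1/q}\leq3$.
\end{proof}

\begin{remark}
No rotation is needed for methods that stay in the span of the observed gradients. By \eqref{eq:flag}, the single function $G$ gives the lower bound for all of them, even if they are randomized or know $\Phi$.
\end{remark}

\section{Level-set error bounds and necessary and sufficient conditions for linear convergence}\label{sec:eb}

Following \cite{ZDLZ}, we say that $F$ satisfies the {\it level-set subdifferential EB} at $\bar x$ with exponent $\gamma$ if there are $c_1,\eta,\nu>0$ such that
\begin{equation}\label{eq:eb}
\dist^\gamma(x,[F\leq\bar F])\leq c_1\|\nabla F(x)\|\qquad\forall x\in\fB(\bar x;\eta,\nu).
\end{equation}
Let $\Lambda_0=4^5C_3$, where $C_3$ is the constant of Theorem~\ref{thm:main} for $\kappa=3$. Thus $\Lambda_0$ is an absolute constant. In the next theorem $\bar x$ need not be a local minimizer. The implication (i)$\Rightarrow$(ii) is essentially due to \cite{ZDLZ}; the new implication is (iv)$\Rightarrow$(i).

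\begin{theorem}[Linear convergence of arbitrary first-order methods]\label{thm:eb}
The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $F$ satisfies the level-set subdifferential EB at $\bar x$ with exponent $1$.
\item[\rm(ii)] For each $\cP$ there are $\eta,\nu>0$ and $\beta\in(0,1)$ such that every VBPG sequence with parameters $\cP$ starting in $\fB(\bar x;\eta,\nu)$ satisfies $F(x^k)-\bar F\leq\beta^k(F(x^0)-\bar F)$ for all $k$.
\item[\rm(iii)] For each $\Lambda$ there are $\eta,\nu,C>0$, $\beta\in(0,1)$ and a first-order method such that
\[
\min_{j\leq k}G(z^j)-\bar F\leq C\beta^k(G(0)-\bar F)\qquad\forall k
\]
for every $\Lambda$-reparametrization with $\Phi(0)\in\fB(\bar x;\eta,\nu)$.
\item[\rm(iv)] For some $\eta,\nu>0$, the gap can be halved with a bounded number of queries:
\[
\sup_{x\in\fB(\bar x;\eta,\nu)}\cQ\Big(x,\frac{F(x)+\bar F}2;\Lambda_0\Big)<\infty.
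\]
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Put $d=\dist(x,[F\leq\bar F])$. Assumption~\ref{as:F} gives $F(x)-\bar F\leq\|\nabla F(x)\|d+Ld^2/2$. Hence
\begin{equation}\label{eq:pl}
F(x)-\bar F\leq A\|\nabla F(x)\|^2\qquad\forall x\in\fB(\bar x;\eta,\nu),
\end{equation}
with $A=c_1+Lc_1^2/2$. By \eqref{eq:dec}, a step from this set multiplies the gap by at most $\beta=\max\{\frac12,1-1/(\kappa^3LA)\}$.

Choose $\nu'\leq\nu$ with $\sqrt{\kappa\nu'/L}\,/(1-\sqrt\beta)<\eta/2$, and start in $\fB(\bar x;\eta/2,\nu')$. As long as $F(x^{k+1})>\bar F$, induction and \eqref{eq:dec} give $\|d^k\|^2\leq\kappa\beta^k\nu'/L$. So the iterates stay in $\fB(\bar x;\eta,\nu)$ until they enter $[F\leq\bar F]$. After that the claimed inequality is trivial.

(ii)$\Rightarrow$(iii): Use the gradient method and Proposition~\ref{prop:rep}(ii).

(iii)$\Rightarrow$(iv): Take $\Lambda=\Lambda_0$ and $k$ with $C\beta^k\leq1/2$.

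(iv)$\Rightarrow$(i): Apply Theorem~\ref{thm:main}(ii) with $\cP_0$ and $q=4$. There is an integer $T_0$ such that, from every $x\in\fB(\bar x;\eta,\nu)$, the gradient method with step $1/(2L)$ halves the gap within $T_0$ steps. Along this method,
\[
\|\nabla F(x^{k+1})\|\leq\tfrac32\|\nabla F(x^k)\|,\qquad F(x^k)-F(x^{k+1})\leq\|\nabla F(x^k)\|^2/L.
\]
Summing over $k<T_0$ gives \eqref{eq:pl} with $A=2(9/4)^{T_0}/L$.

Choose $\nu'\leq\nu$ with $2\sqrt{A\nu'}<\eta/2$, and let $x\in\fB(\bar x;\eta/2,\nu')$. Follow the steepest descent curve from $x$ at unit speed. By \eqref{eq:pl}, $\sqrt{F-\bar F}$ decreases at rate at least $1/(2\sqrt A)$ while the curve is in $\fB(\bar x;\eta,\nu)$. The curve therefore reaches $[F\leq\bar F]$ before it leaves the ball, and
\[
\dist(x,[F\leq\bar F])\leq2\sqrt{A(F(x)-\bar F)}\leq2A\|\nabla F(x)\|.\qedhere
\]
\end{proof}

When the error bound fails, Theorem~\ref{thm:main} still identifies the polynomial order of the complexity.

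\begin{corollary}[Equality of complexity exponents]
For every $x$ and every level $\ell<F(x)$,
\[
\sup_\Lambda\ \limsup_{\tau\downarrow0}\frac{\log\cQ(x,\ell+\tau;\Lambda)}{\log(1/\tau)}=\sup_\cP\ \limsup_{\tau\downarrow0}\frac{\log\cT(x,\ell+\tau;\cP)}{\log(1/\tau)}.
\]
\end{corollary}

\begin{proof}
Take logarithms in both parts of Theorem~\ref{thm:main}. Let $\tau\downarrow0$, and then let $q\to\infty$.
\end{proof}

\section{Connections with known rates and applications}\label{sec:app}

\noindent{\bf Application 1: Convex functions under reparametrization}

\smallskip
Let $F$ be convex and level-bounded, with minimum value $F^*$ and solution set $\mathbf X^*$. Fix $\nu>0$. Let $\gamma^*\in[1,\infty]$ be the infimum of the exponents $\gamma\geq1$ for which some $c_1$ satisfies
\begin{equation}\label{eq:strong}
\dist^\gamma(x,\mathbf X^*)\leq c_1\|\nabla F(x)\|\qquad\forall x\in[F^*<F<F^*+\nu].
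\end{equation}
Define the complexity exponent
\[
e^*=\sup_\Lambda\ \limsup_{\tau\downarrow0}\frac{\log\sup\{\cQ(x,F^*+\tau;\Lambda):F(x)<F^*+\nu\}}{\log(1/\tau)}.
\]

\begin{theorem}[The EB exponent is the complexity exponent]\label{thm:convex}
One has $e^*=(\gamma^*-1)/(\gamma^*+1)$, where the right side is $1$ if $\gamma^*=\infty$.
\end{theorem}

\begin{proof}
The constants in this proof may depend on $F$ and $\nu$, but not on the initial point. Convexity gives
\begin{equation}\label{eq:cvx}
F(x)-F^*\leq\|\nabla F(x)\|\dist(x,\mathbf X^*).
\end{equation}
Under \eqref{eq:strong}, this yields $F-F^*\leq C\|\nabla F\|^{(\gamma+1)/\gamma}$. By \eqref{eq:dec}, a VBPG run then has $O(\tau^{-(\gamma-1)/(\gamma+1)})$ iterates with gap in $(\tau,2\tau]$, for $\tau\leq\nu$. Summing over dyadic gaps and applying Theorem~\ref{thm:main}(i) gives $e^*\leq(\gamma-1)/(\gamma+1)$. Without \eqref{eq:strong}, level-boundedness still gives $F-F^*\leq C\|\nabla F\|$, and so $e^*\leq1$.

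Conversely, suppose that $e^*<e<1$. Apply Theorem~\ref{thm:main}(ii) with $\cP_0$ and a large $q$. It shows that the gradient method reaches gap $\tau$ in $O(\tau^{-e})$ steps from every $x\in[F<F^*+\nu]$. By \eqref{eq:dec}, the steps that start at a gap in $(\tau,2\tau]$ satisfy $\sum\|d^k\|^2=O(\tau)$. By the Cauchy--Schwarz inequality, their total length is $O(\tau^{(1-e)/2})$. Summing over dyadic gaps shows that the iterates converge to a minimizer and that
\[
\dist(x,\mathbf X^*)\leq C(F(x)-F^*)^{(1-e)/2}.
\]
With \eqref{eq:cvx}, this gives \eqref{eq:strong} for $\gamma=(1+e)/(1-e)$. Hence $(\gamma^*-1)/(\gamma^*+1)\leq e$. Let $e\downarrow e^*$.
\end{proof}

On $F$ itself, restarted acceleration attains half of this exponent \cite{Roulet}. Theorem~\ref{thm:convex} shows that, for every level-bounded convex $F$, none of this gain survives all reparametrizations of bounded distortion.

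\medskip
\noindent{\bf Application 2: Quartic growth}

\smallskip
Let $n=1$, with $F(x)=x^4/4$ for $|x|\leq1$ and $F(x)=|x|-3/4$ otherwise. Then $\gamma^*=3$ and $e^*=1/2$. So for each $e<1/2$ there is a fixed distortion at which no first-order method guarantees accuracy $\tau$ in $O(\tau^{-e})$ queries. The nearly linear rate of \cite{DDJ} is obtained under higher smoothness. Our example shows that it has no dimension-free analogue for these functions $G$, although their gradients are uniformly Lipschitz.

The example also explains the form of the curvature bound in \eqref{eq:rep}. If $\Phi'$ had a fixed Lipschitz constant, then Polyak's step would replace $\Phi$ by $\frac34\Phi+O(\Phi^2)$, and it would converge linearly near the solution set. Theorem~\ref{thm:eb} would therefore be false for that smaller class of maps.

\medskip
\noindent{\bf Application 3: Weighted nonlinear least squares}

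\smallskip
Let $F(x)=\frac12(Lx_1^2+\mu x_2^2)$ with $0<\mu\leq L$, and start at $(0,1)$. The gradient method needs on the order of $(L/\mu)\log(1/\tau)$ steps to multiply the gap by $\tau\leq1/2$. By Theorem~\ref{thm:main}, every first-order method needs
\[
\Omega\Big(\big((L/\mu)\log(1/\tau)\big)^{1-1/q}\Big)
\]
queries on some function $\frac12(L\Phi_1^2+\mu\Phi_2^2)$ of distortion $O(q^5)$. Yue, Fang and Lin \cite{Yue} proved the bound with exponent $1$ for a specially designed PL function. Up to the loss $1/q$, the same obstruction is thus present for two residuals with a well-conditioned Jacobian.

\end{document}
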